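# Bounded Annealed Subgradient Sequences Converge to Local Minimizers for Almost Every Linear Perturbation of a DC Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stochastic subgradient method for a DC function on $\mathbb R^n$, that is, a difference of two finite convex functions. The step sizes are of order $k^{-a}$ and Gaussian noise is injected at a temperature of order $k^{-b}$, where $0<3b<a<1-b$. For almost every linear perturbation of the function, we prove that almost surely the iterates either are unbounded or converge to a strict local minimizer of the perturbed function. Neither Clarke regularity nor semialgebraicity is assumed. The result applies to the D-gap function of a variational inequality problem whose map has DC components. Examples in high dimension show that neither the perturbation nor the DC property can be omitted.

**Keywords** Differences of max functions · D-gap functions · Stationary sequences · Local minimizers · Poincaré inequalities

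## 1 Introduction

Given a nonempty closed convex set $P\subset\mathbb R^n$ and a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem VIP$(F,P)$ asks for $x^*\in P$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in P$. Its solutions are the zeros of the nonnegative D-gap function [1, 2]

$$g_{\alpha\beta}:=f_\alpha-f_\beta,\qquad f_\alpha(\tau):=\max_{x\in P}\{F(\tau)^T(\tau-x)-\alpha\phi(x,\tau)\}.\tag{1}$$

Here $\beta>\alpha>0$, and $\phi$ is a generalized distance function in the sense of [3], for example $\|x-\tau\|^2/2$.

Methods for minimizing (1) usually guarantee only stationarity. For this reason, Fukushima and Pang [4] for smooth $F$, and Ng and Tan [3] for nonsmooth $F$, asked when a stationary sequence is minimizing. Their main condition is a positivity property of the Jacobians of $F$ along the sequence. Ng and Tan treat $g_{\alpha\beta}$ as an instance of a difference of max functions,

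$$Q=\max_{i\in I}G_i-\max_{j\in J}H_j.\tag{2}$$

Without a positivity condition, the natural goal for a local method is a local minimizer. In this paper we show that, after almost any linear perturbation, a noisy subgradient method reaches this goal whenever its iterates stay bounded.

We allow arbitrary index sets in (2), and suppose that on each ball the gradients of the pieces have a common Lipschitz constant. The functions so obtained are exactly the DC functions: they are locally DC, hence DC by [5], and conversely every finite convex function is a maximum of affine functions. For $v\in\mathbb R^n$ put

$$Q_v(\tau):=Q(\tau)-v^T\tau .$$

The perturbation does not remove nonsmooth saddle points. For instance, if $Q(\tau)=|\tau^1|-|\tau^2|$ on $\mathbb R^2$, then for all small $v$ the origin is a stationary point of $Q_v$ and not a local minimizer.

We consider the annealed subgradient iteration

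$$\tau_{k+1}=\tau_k-\gamma_k(\xi_k+e_k-v)+\sqrt{2\gamma_k\varepsilon_k}\,w_k,\qquad \xi_k\in\partial Q(\tau_k),\tag{3}$$

where $\partial Q$ is the Clarke generalized gradient, under the following conditions:

(A1) $\gamma_k=\gamma_1k^{-a}$ and $\varepsilon_k=\varepsilon_1k^{-b}$, where $\gamma_1,\varepsilon_1>0$ and $0<3b<a<1-b$;

(A2) for some filtration $(\mathcal F_k)$, the vectors $\tau_k,\xi_k$ are $\mathcal F_k$-measurable and $e_k,w_k$ are $\mathcal F_{k+1}$-measurable;

(A3) the sampling errors satisfy $\mathbb E[e_k\mid\mathcal F_k]=0$ and $\|e_k\|\le Z(\tau_k)$ for a locally bounded function $Z$;

(A4) $w_k$ is a standard Gaussian vector independent of $(\mathcal F_k,e_k)$.

For example, $a=3/4$ and $b=1/5$ are admissible in every dimension. Our main result is the following.

**Theorem 1.1** *Let $Q:\mathbb R^n\to\mathbb R$ be DC and let (A1) hold. Then, for Lebesgue almost every $v$, each sequence (3) satisfying (A2)–(A4) has the following property: almost surely, either $(\tau_k)$ is unbounded or it converges to a strict local minimizer of $Q_v$.*

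The difficulty is that the way down from a nonsmooth saddle point can be so narrow that the noise never finds it (Example 5.1). The next theorem shows that such traps are rare, uniformly in the temperature.

**Theorem 1.2** *Let $Q:\mathbb R^n\to\mathbb R$ be DC and let $m>0$. There exist Borel functions $N_\varepsilon:\mathbb R^n\to[0,+\infty)$, $0<\varepsilon\le1$, with*

$$\sup_{0<\varepsilon\le1}\int_{\mathbb R^n}N_\varepsilon(v)\,dv<+\infty,\tag{4}$$

*and a constant $C$ depending only on $n$, such that for all $v$ and $\varepsilon$*

$$\int\varphi^2e^{-Q_v/\varepsilon}dx\le Ce^{CN_\varepsilon(v)}\,\varepsilon\int\|\nabla\varphi\|^2e^{-Q_v/\varepsilon}dx.\tag{5}$$

*Here $\varphi$ is any Lipschitz function that vanishes for $\|x\|\ge m$ and within distance $\sqrt\varepsilon$ of every local minimizer of $Q_v$.*

For smooth functions, the avoidance of strict saddle points by stochastic approximation goes back to Pemantle [6]. The closest nonsmooth results known to us are those of Davis, Drusvyatskiy and Jiang [7] and of Bianchi, Hachem and Schechtman [8], which build on [9]. They give convergence to local minimizers for almost every linear perturbation of, respectively, a Clarke regular semialgebraic function and a weakly convex definable function. Their proofs use a smooth active manifold through the saddle point. A function (2) need not be Clarke regular even when $I$ and $J$ are finite, and in general it has no such manifolds.

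Theorem 1.1 dispenses with both regularity and definability, at the price of more noise. The scaling in [7, 8] corresponds to $b=a$, and we do not settle that case for general DC functions.

In DC programming, the methods of [10, 11] produce directionally stationary cluster points when the subtracted function is a maximum of finitely many smooth convex functions. Such points need not be local minimizers. Iterations like (3) are classical for smooth functions at logarithmically decreasing temperature [12], and their hitting times at fixed temperature are studied in [13].

Section 2 attaches to each point an ellipsoid on which $Q$ is nearly affine. In Sect. 3 we count the ellipsoids on which $Q_v$ is nearly constant and deduce Theorem 1.2. Section 4 deals with the D-gap function. Theorem 1.1 is proved in Sect. 5, which ends with two examples.

## 2 Notations and Preliminary Results

We write $B$ and $\overline B$ for the open and closed unit balls of $\mathbb R^n$. Fix a smooth probability density $\varrho$ that is positive on $B$ and zero elsewhere, and put $\varrho_r:=r^{-n}\varrho(\cdot/r)$. In Sects. 2 and 3, the letters $c$ and $C$ denote positive constants that depend only on $n$.

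On any given ball, a finite convex function agrees with a globally Lipschitz convex function. All our arguments reduce in this way to the following setting.

**Assumption 2.1** $Q=G-H$, where $G$ and $H$ are convex and Lipschitz on $\mathbb R^n$ with modulus $L$.

Put $D(x):=\partial G(x)-\partial H(x)$. This multifunction is bounded, has a closed graph and nonempty convex values, and contains $\partial Q(x)$. Let $\xi(x)$ be the element of least norm of $D(x)$; it is a Borel function of $x$.

Fix $\varepsilon\in(0,1]$ and define

$$u(y):=G(y)+H(y)+\tfrac12\|y\|^2,\qquad \Lambda(\theta):=\log\int e^{\theta^Ty-u(y)/\varepsilon}dy.$$

The function $\Lambda$ is smooth and superlinear, and its Hessian is positive definite. Hence $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^n$. Denote its inverse by $\theta(\cdot)$.

Let $\mu_x$ be the probability measure with density proportional to $e^{\theta(x)^Ty-u(y)/\varepsilon}$. It is log-concave with mean $x$, and its covariance matrix $\Sigma(x)$ satisfies $\nabla\theta(x)=\Sigma(x)^{-1}$. We set

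$$\|d\|_x:=(d^T\Sigma(x)^{-1}d)^{1/2},\qquad \|p\|_x^*:=(p^T\Sigma(x)p)^{1/2},$$

$$E(x,r):=\{y:\|y-x\|_x\le r\},\qquad V(x):=(\det\Sigma(x))^{1/2}.$$

For uniform measures on convex bodies, this construction underlies the entropic barrier [14], and the change of variables in (iv) below was used by Klartag [15].

**Lemma 2.1** *There exist $r_0\in(0,1)$ and $C_1>0$, depending only on $n$, such that the following statements hold for all $x$ and all $y\in E(x,r_0)$:*

(i) *$\Sigma(x)\preceq\varepsilon I$; in particular, $E(x,r)\subset x+r\sqrt\varepsilon\,\overline B$;*

(ii) *$\frac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x$; in particular, $2^{-n}\le V(y)/V(x)\le2^n$;*

(iii) *$\|p-\xi(x)\|_x^*\le C_1\varepsilon$ for every $p\in D(y)$, and*

$$|Q(y)-Q(x)-\xi(x)^T(y-x)|\le C_1\varepsilon\|y-x\|_x;\tag{6}$$

(iv) *$\int_{s\overline B}V(z)^{-2}dz\le C(s+2L)^n\varepsilon^{-n}$ for every $s>0$.*

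*Proof* Since $u/\varepsilon$ is strongly convex with modulus $1/\varepsilon$, (i) follows from the Brascamp–Lieb inequality [16].

Let $\rho$ be the density of $\mu_x$ in the coordinates $z=\Sigma(x)^{-1/2}(y-x)$. It is log-concave, with mean zero and identity covariance. By [17, Theorem 5.14], every such density satisfies

$$\rho\ge c\ \text{ on }c\overline B,\qquad \rho\le C\ \text{ on }\mathbb R^n.\tag{7}$$

The convex set $\{\rho\ge c/2\}$ contains $c\overline B$ and has volume at most $2/c$, so it lies in a ball whose radius depends only on $n$. Log-concavity then gives $\rho(z)\le Ce^{-c\|z\|}$, with new constants.

Consequently there is $c'>0$, depending only on $n$, with the following property. For $\|\eta\|\le c'$, the probability density proportional to $e^{\eta^Tz}\rho(z)$ has covariance between $\frac12I$ and $2I$. Its mean $M(\eta)$ is the gradient of a convex function whose Hessian is this covariance, and $M(0)=0$. Thus $\eta^TM(\eta)\ge\|\eta\|^2/2$ on $c'\overline B$, and so $M(c'\overline B)\supset(c'/4)\overline B$. In the original coordinates, this proves (ii) for $r_0\le c'/4$.

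Next, (7) shows that $u(x+d)+u(x-d)-2u(x)\le C\varepsilon$ for $\|d\|_x\le c$. Since $u-G$ is convex, the same bound holds for $G$. Hence, for $p_0\in\partial G(x)$, the convex function

$$d\mapsto G(x+d)-G(x)-p_0^Td$$

lies between $0$ and $C\varepsilon$ for $\|d\|_x\le c$. Its subgradients therefore have dual norm at most $2C\varepsilon/c$ for $\|d\|_x\le c/2$. The same argument applies to $H$, and the first assertion of (iii) follows. Integration along $[x,y]$ gives (6).

Finally, the gradient of the density of $\mu_x$ has integral zero. Therefore

$$\varepsilon\theta(x)=\int\nabla u\,d\mu_x=x+\int(\nabla G+\nabla H)\,d\mu_x.$$

Thus $\theta$ maps $s\overline B$ injectively into a ball of radius $(s+2L)/\varepsilon$. Its Jacobian determinant is $V^{-2}$, which proves (iv). □

**Lemma 2.2** *Let $g:\mathbb R^n\to\mathbb R$ be convex. For all $y\in\mathbb R^n$ and $r>0$,*

$$\operatorname{diam}\partial g(y+r\overline B)\le Cr\,\Delta(g*\varrho_{5r})(y).$$

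*Proof* The distributional Hessian of $g$ is a positive semidefinite matrix of measures, so it is dominated by its trace $\Delta g$. Two applications of the $L^1$ Poincaré inequality give an affine function $\ell$ such that the mean of $|g-\ell|$ over $y+4rB$ is at most $Cr^{2-n}\Delta g(y+4rB)$. On $y+r\overline B$, the subgradients of the convex function $g-\ell$ are bounded by $C/r$ times this mean [18, Sect. 6.3]. It remains to note that $\varrho_{5r}\ge cr^{-n}$ on $4rB$. □

The next lemma is taken from Benaïm, Hofbauer and Sorin [19, Proposition 1.3, Theorem 3.6 and Proposition 3.27].

**Lemma 2.3** *Let $M:\mathbb R^n\rightrightarrows\mathbb R^n$ be bounded, with closed graph and nonempty convex values. Let $f$ be continuous and nonincreasing along the solutions of $\dot x\in M(x)$. Let $S$ be a set such that $f(S)$ has empty interior, and such that $f(x(t))<f(x(0))$ for all $t>0$ along every solution with $x(0)\notin S$.*

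*Suppose that $(\tau_k)$ is bounded and $\tau_{k+1}\in\tau_k+\gamma_kM(\tau_k)+z_k$, where $\gamma_k\downarrow0$, $\sum\gamma_k=+\infty$ and, for every $t>0$,*

$$\lim_{k\to\infty}\ \sup\Big\{\Big\|\sum_{j=k}^{l}z_j\Big\|:\ \sum_{j=k}^{l}\gamma_j\le t\Big\}=0.\tag{8}$$

*Then every cluster point of $(\tau_k)$ belongs to $S$.*

## 3 A Poincaré Inequality for Differences of Max Functions

In this section we prove Theorem 1.2. Changing the two convex functions outside $(m+2)\overline B$ does not affect its statement, so we work under Assumption 2.1.

Put $\delta:=r_0/3$. Two applications of Lemma 2.1(ii) show that

$$E(x,\delta/10)\cap E(y,\delta/10)\ne\emptyset\quad\Longrightarrow\quad y\in E(x,\delta/2).\tag{9}$$

Let $R$ be a constant, depending only on $n$, such that

$$R\ge2C_1,\qquad e^{\delta R/2}\ge2^{n+1},\qquad R^2\ge2C_2.\tag{10}$$

Here $C_2$ is the constant in (13) below, which does not depend on $R$.

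Given $v$ and $\varepsilon$, we call a point $x$ *flat* if $\|\xi(x)-v\|_x^*\le R\varepsilon$, and *steep* otherwise. Define

$$N_\varepsilon(v):=\int_{(m+2)\overline B}\mathbf 1\{\|\xi(y)-v\|_y^*\le3R\varepsilon\}\,\frac{dy}{V(y)}.\tag{11}$$

**Proposition 3.1** *The following assertions hold:*

(i) *The functions (11) satisfy (4).*

(ii) *If $x_1,\dots,x_l\in(m+1)\overline B$ are flat and the sets $E(x_i,\delta/10)$ are pairwise disjoint, then $l\le CN_\varepsilon(v)$.*

(iii) *The number of points $x\in m\overline B$ with $v\in D(x)$ is at most $C\liminf_{\varepsilon\downarrow0}N_\varepsilon(v)$.*

*Proof* For fixed $y$, the vectors $v$ for which the indicator in (11) equals one form an ellipsoid of volume $C\varepsilon^n/V(y)$. So (i) follows from the Fubini theorem and Lemma 2.1(iv).

Let $x_i$ be flat and $y\in E(x_i,\delta/10)$. Then $y\in(m+2)\overline B$ and, by Lemma 2.1(ii) and (iii),

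$$\|\xi(y)-v\|_y^*\le2(R+C_1)\varepsilon\le3R\varepsilon.$$

Each of these ellipsoids therefore contributes at least $c$ to (11). This proves (ii).

By Lemma 2.1(iii), a point $x$ with $v\in D(x)$ is flat for every $\varepsilon$. By Lemma 2.1(i), finitely many distinct points have disjoint ellipsoids when $\varepsilon$ is small. Hence (iii) follows from (ii). □

**Remark 3.1** By the Fatou lemma, (i) and (iii) imply that the stationary points of $Q_v$ are isolated for almost every $v$. This fact is a known consequence of the cap-covering method of Ewald, Larman and Rogers [20]; see [21]. Proposition 3.1 is a version of their count at scale $\varepsilon$.

*Proof of Theorem 1.2* Let $\varphi$ be as in the theorem and put

$$d\pi:=e^{-Q_v/\varepsilon}dx,\qquad\mathcal E:=\int(\|\nabla\varphi(x)\|_x^*)^2\,d\pi.$$

By Lemma 2.1(i), $\mathcal E\le\varepsilon\int\|\nabla\varphi\|^2d\pi$. Writing $N:=N_\varepsilon(v)$, it thus suffices to show that $\int\varphi^2d\pi\le Ce^{CN}\mathcal E$.

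Take a maximal family of points $x_i\in\operatorname{supp}\varphi$ for which the sets $E(x_i,\delta/10)$ are pairwise disjoint. The family is finite, because $V$ is bounded away from zero on compact sets. By (9), the sets $E(x_i,\delta/2)$ cover $\operatorname{supp}\varphi$.

Moreover, a point $y$ belongs to at most $C$ of the sets $E_i:=E(x_i,\delta)$. Indeed, if $y\in E_i$, then $E(x_i,\delta/10)$ lies in $E(y,3\delta)$ and has volume at least $cV(y)$.

*Step 1: steep points.* Suppose that $x_i$ is steep. Choose $d$ with $\|d\|_{x_i}=1$ and $(\xi(x_i)-v)^Td>R\varepsilon$. By Lemma 2.1(iii) and (10), we have $d^T\nabla Q_v\ge R\varepsilon/2$ almost everywhere on $E_i$. Let

$$\psi(y):=\varphi(y)\min\{1,\,[2-2\|y-x_i\|_{x_i}/\delta]_+\}.$$

Integration by parts gives

$$\frac R2\int\psi^2d\pi\le\int\psi^2\,\frac{d^T\nabla Q_v}{\varepsilon}\,d\pi=2\int\psi\,d^T\nabla\psi\,d\pi.$$

By the Cauchy–Schwarz inequality,

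$$\int_{E(x_i,\delta/2)}\varphi^2d\pi\le\frac{16}{R^2}\int(d^T\nabla\psi)^2d\pi\le\frac C{R^2}\int_{E_i}\big(\varphi^2+(\|\nabla\varphi(y)\|_y^*)^2\big)d\pi,\tag{12}$$

with $C$ independent of $R$. Summing over $i$, we obtain

$$\int\varphi^2d\pi\le\frac{C_2}{R^2}\Big(\int\varphi^2d\pi+\mathcal E\Big)+\sum_{x_i\text{ flat}}\int_{E_i}\varphi^2d\pi.\tag{13}$$

Here $C_2/R^2\le1/2$, and the last sum has at most $CN$ terms by Proposition 3.1(ii). It remains to prove that

$$\int_{E(y_0,\delta)}\varphi^2d\pi\le Ce^{CN}\mathcal E\qquad\text{for every flat }y_0\in\operatorname{supp}\varphi.\tag{14}$$

*Step 2: a descending chain.* Starting from such a $y_0$, let $y_{j+1}$ be a minimizer of $Q_v$ over $E(y_j,\delta)$. Stop at the first index $l$ for which $E(y_l,\delta)$ does not meet $\operatorname{supp}\varphi$.

For $j<l$, the point $y_j$ is within $\delta\sqrt\varepsilon$ of $\operatorname{supp}\varphi$. It therefore lies in $(m+1)\overline B$ and is not a local minimizer of $Q_v$. Hence $Q_v(y_{j+1})<Q_v(y_j)$.

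For $j+2\le j'\le l$, it follows that $Q_v(y_{j'})$ is smaller than the minimum of $Q_v$ over $E(y_j,\delta)$. Thus $y_{j'}\notin E(y_j,\delta)$. By (9), the sets $E(y_j,\delta/10)$ with $j$ even are pairwise disjoint, and so are those with $j$ odd. Consequently $l$ is finite, and by Proposition 3.1(ii) at most $CN$ of the points $y_0,\dots,y_{l-1}$ are flat.

Define the weights

$$\omega_j:=V(y_j)\,e^{-Q_v(y_j)/\varepsilon}.$$

By Lemma 2.1(ii), we always have $\omega_{j+1}\ge2^{-n}\omega_j$. If $y_j$ is steep, then (6) and (10) give $Q_v(y_{j+1})\le Q_v(y_j)-\delta R\varepsilon/2$, and so $\omega_{j+1}\ge2\omega_j$. Therefore

$$\omega_j\ge2^je^{-CN}\omega_0,\qquad0\le j\le l.\tag{15}$$

*Step 3: averages along the chain.* Put $\ell_j(y):=(\xi(y_j)-v)^T(y-y_j)$ and consider the convex sets

$$A_j:=\{y\in E(y_j,\delta):\ell_j(y)\le0\},\qquad K_j:=\{y\in E(y_j,3\delta):\ell_j(y)\le2C_1\varepsilon\}.$$

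Let $j<l$ and $y\in A_{j+1}$. Then $y\in E(y_j,3\delta)$, and (6) at $y_{j+1}$ gives

$$Q_v(y)\le Q_v(y_{j+1})+C_1\varepsilon\le Q_v(y_j)+C_1\varepsilon.$$

Now (6) at $y_j$ yields $\ell_j(y)\le2C_1\varepsilon$. Hence $A_j\cup A_{j+1}\subset K_j$. Both $A_j$ and $A_{j+1}$ have volume at least $cV(y_j)$. Also, (6) shows that $Q_v\le Q_v(y_j)+3C_1\varepsilon$ on $K_j$.

For Lebesgue measure on a bounded convex set, the Poincaré inequality holds with constant at most the squared diameter [22]. Applying it to $K_j$ in the norm $\|\cdot\|_{y_j}$, we get

$$\min_{s\in\mathbb R}\int_{K_j}(\varphi-s)^2dx\le C\int_{K_j}(\|\nabla\varphi\|_{y_j}^*)^2dx\le Ce^{Q_v(y_j)/\varepsilon}\mathcal E.$$

Let $s_j$ be the Lebesgue mean of $\varphi$ over $A_j$. The last estimate implies that $|s_{j+1}-s_j|^2\le C\mathcal E/\omega_j$. Since $s_l=0$, it follows from (15) that

$$|s_0|\le\sum_{j<l}(C\mathcal E/\omega_j)^{1/2}\le Ce^{CN}(\mathcal E/\omega_0)^{1/2}.$$

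Finally, $y_0$ is flat, so $|Q_v-Q_v(y_0)|\le C\varepsilon$ on $E(y_0,\delta)$. The Poincaré inequality on this ellipsoid gives

$$\int_{E(y_0,\delta)}\varphi^2d\pi\le C(\omega_0s_0^2+\mathcal E).$$

This proves (14), and hence the theorem. □

## 4 D-Gap Function

Let $P$, $F$, $\phi$ and $g_{\alpha\beta}$ be as in Sect. 1. We recall from [3] that $\phi$ is continuously differentiable, that $\phi(\cdot,\tau)$ is strongly convex, and that $\nabla_2\phi(x,\cdot)$ is Lipschitz with a modulus $K$ independent of $x$.

Let $\pi_\alpha(\tau)$ denote the maximizer in (1). By [3, Theorem 4.1], the set $\partial g_{\alpha\beta}(\tau)$ consists of the vectors

$$\eta^T(\pi_\beta(\tau)-\pi_\alpha(\tau))-\alpha\nabla_2\phi(\pi_\alpha(\tau),\tau)+\beta\nabla_2\phi(\pi_\beta(\tau),\tau),\tag{16}$$

where $\eta$ ranges over the Clarke generalized Jacobian of $F$ at $\tau$. This formula supplies the vectors $\xi_k$ in (3).

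**Proposition 4.1** *If the components of $F$ are DC, then $g_{\alpha\beta}$ is DC. Consequently, Theorems 1.1 and 1.2 apply to $Q=g_{\alpha\beta}$.*

*Proof* For each $x\in P$, the function $(\tau,y)\mapsto y^T(\tau-x)-\alpha\phi(x,\tau)$ has a gradient that is Lipschitz with modulus $1+\alpha K$. Let $\Xi_\alpha(\tau,y)$ be the maximum of these functions over $x\in P$, which is finite. Then

$$\Xi_\alpha(\tau,y)+\tfrac12(1+\alpha K)(\|\tau\|^2+\|y\|^2)$$

is convex, so $\Xi_\alpha$ is DC. Compositions of DC maps between Euclidean spaces are DC [5]. Hence $f_\alpha=\Xi_\alpha(\cdot,F(\cdot))$ is DC, and so is $f_\beta$. □

**Remark 4.1** A continuous selection of finitely many $C^2$ maps has DC components [23]. Proposition 4.1 therefore covers every such $F$, including the Cournot example in [3], for an arbitrary nonempty closed convex set $P$. No monotonicity is needed. The limit in Theorem 1.1 is then a strict local minimizer of the perturbed D-gap function. It need not solve VIP$(F,P)$, which may have no solution.

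## 5 Stationary and Locally Minimizing Sequences

We first reduce Theorem 1.1 to the setting of Sect. 2. For an integer $m$, replace the two convex functions by globally Lipschitz convex functions that agree with them on $(m+1)\overline B$. From the first index at which $\|\tau_k\|>m$, continue (3) with $e_k=0$ and with the selection $\xi(\tau_k)$ belonging to the new functions. The new sequence coincides with the old one on the event $\sup_k\|\tau_k\|\le m$.

There are countably many $m$. So it suffices to prove the theorem under Assumption 2.1, with $(e_k)$ uniformly bounded and $\xi_k\in D(\tau_k)$.

For large $k$ put

$$\overline N_k(v):=\frac1k\sum_{j=k}^{2k-1}N_{\varepsilon_j}(v).$$

By (4) and the Fatou lemma, almost every $v$ satisfies

$$\liminf_{k\to\infty}\overline N_k(v)<+\infty\qquad\text{for every positive integer }m\text{ in (11)}.\tag{17}$$

Fix such a $v$. By Proposition 3.1(iii), the set

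$$S:=\{x:v\in D(x)\}$$

has finitely many points in each ball. It contains every local minimizer of $Q_v$. From now on, the constants $c$ and $C$ may depend on all the data, but not on $k$.

**Proposition 5.1** *Almost surely, if $(\tau_k)$ is bounded, then it converges to a point of $S$.*

*Proof* We apply Lemma 2.3 with $M=v-D$ and $f=Q_v$. Along an absolutely continuous curve $x(\cdot)$, for almost every $t$, we have $(G\circ x)'(t)=p^T\dot x(t)$ for all $p\in\partial G(x(t))$. The same holds for $H$. Hence $(Q_v\circ x)'=-\|\dot x\|^2$ along solutions of $\dot x\in v-D(x)$. A solution starting outside $S$ is not constant on any interval $[0,t]$, so $Q_v(x(t))<Q_v(x(0))$. The set $Q_v(S)$ is countable.

Let $z_j:=\sqrt{2\gamma_j\varepsilon_j}\,w_j-\gamma_je_j$ and fix $t,\eta>0$. By the maximal inequalities for Gaussian sums and for martingales with bounded increments, the supremum in (8) exceeds $\eta$ with probability at most $Ce^{-c\eta^2/\varepsilon_k}$. By the Borel–Cantelli lemma, (8) holds almost surely.

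Thus the cluster points of a bounded sequence $(\tau_k)$ form a finite subset of $S$. Since $\tau_{k+1}-\tau_k\to0$, there is only one. □

The next proof combines two familiar tools. One is the $L^2$ method of Holley and Stroock [24] for changing temperatures. The other is the comparison of a discrete scheme with a diffusion through the Girsanov theorem, as in [25]. We write $\mathrm{KL}$ for relative entropy.

**Proposition 5.2** *If $\bar\tau\in S$ is not a local minimizer of $Q_v$, then $\mathbb P(\tau_k\to\bar\tau)=0$.*

*Proof* Choose $\rho>0$ such that $\bar\tau+3\rho\overline B$ contains no other point of $S$, and hence no local minimizer. Put $\Omega:=\bar\tau+2\rho B$ and choose an integer $m$ with $\Omega\subset mB$. By (17), we may let $k\to\infty$ along a subsequence on which $\overline N_k(v)$ is bounded.

Since $3b<a$, we can fix $s$ with $2b<s<(a+b)/2$. Put

$$r:=k^{-s},\qquad f:=Q_v*\varrho_r,\qquad t_k:=\sum_{j=k}^{2k-1}\gamma_j.$$

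Note that $t_k$ is of order $k^{1-a}$ and that $r/\varepsilon_k^2\to0$.

We compare two continuous processes on $[0,t_k]$. Both start at $\tau_k$ and consist of consecutive pieces of durations $\gamma_j$, $k\le j<2k$. On the $j$th piece, with time counted from its beginning, the first process is

$$Y_t=\tau_j-t(\xi_j+e_j-v)+\sqrt{2\varepsilon_j}\,W^j_t.$$

Here $W^j$ is a Brownian motion with $W^j_{\gamma_j}=\sqrt{\gamma_j}\,w_j$, constructed by adding an independent Brownian bridge. Thus $Y$ interpolates (3). On the $j$th piece, the second process solves

$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\varepsilon_j}\,dW_t.$$

Let $\mathsf P$ and $\mathsf L$ be the laws of $Y$ and $X$, and let $\mathcal A$ be the set of paths that remain in $\Omega$.

*Step 1: the diffusion leaves $\Omega$.* Let $\bar f:=f-\sup_\Omega f$, so that $-C\le\bar f\le0$ on $\Omega$. Let $\|\cdot\|_{(j)}$ be the norm of $L^2(\Omega,e^{-\bar f/\varepsilon_j}dx)$. These norms increase with $j$ and dominate the norm of $L^2(\Omega,dx)$.

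Let $U_j$ be the transition operator of the $j$th piece of $X$, killed on leaving $\Omega$. It is the semigroup, at time $\gamma_j$, of the Dirichlet form $\varepsilon_j\int_\Omega\|\nabla\varphi\|^2e^{-\bar f/\varepsilon_j}dx$ with zero boundary values.

For large $k$, we have $|f-Q_v|\le Cr\le\varepsilon_j$ and $\sqrt{\varepsilon_j}<\rho$. Theorem 1.2 therefore gives

$$\|U_j\varphi\|_{(j)}\le e^{-\lambda_j\gamma_j}\|\varphi\|_{(j)},\qquad\lambda_j:=c\,e^{-CN_{\varepsilon_j}(v)}.$$

By the Jensen inequality,

$$\sum_{j=k}^{2k-1}\lambda_j\gamma_j\ge ck\gamma_{2k}e^{-C\overline N_k(v)}\ge ct_k.$$

By (A4), the density of $\tau_k$ is at most $Ck^C$. Consequently,

$$\mathsf L(\mathcal A)\le Ck^C\|U_k\cdots U_{2k-1}\mathbf 1\|_{(k)}\le Ck^Ce^{-ct_k}\|\mathbf 1\|_{(2k)}\le Ck^Ce^{Ck^b-ct_k}.$$

Since $b<1-a$, we conclude that for large $k$, with a smaller $c$,

$$\mathsf L(\mathcal A)\le e^{-ct_k}.\tag{18}$$

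*Step 2: the drifts are close on average.* On the $j$th piece put $d_t:=\xi_j-v-\nabla f(Y_t)$. This process is bounded uniformly in $k$.

Let $\mathcal G$ be the event that $\|Y_t-\tau_j\|\le r$ throughout every piece. Since $s<(a+b)/2<a$, Gaussian tail bounds show that

$$\mathbb P(\mathcal G^c)\le Ck\exp(-ck^{a+b-2s}).\tag{19}$$

Let $h:=(G+H)*\varrho_{5r}$. On $\mathcal G$, the norm of $d_t$ is at most the sum of the diameters of $\partial G(Y_t+r\overline B)$ and $\partial H(Y_t+r\overline B)$. By Lemma 2.2,

$$\|d_t\|\le Cr\,\Delta h(Y_t)\qquad\text{on }\mathcal G.$$

The function $h$ is smooth, convex and Lipschitz with modulus $2L$, and the drift of $Y$ is bounded. Applying the Itô formula on each piece and summing, we obtain

$$\varepsilon_{2k}\,\mathbb E\int_0^{t_k}\Delta h(Y_t)\,dt\le\mathbb E[h(\tau_{2k})-h(\tau_k)]+Ct_k\le Ct_k.$$

Together with (19), this yields

$$\mathbb E\int_0^{t_k}\|d_t\|\,dt\le\frac{Cr\,t_k}{\varepsilon_k}.\tag{20}$$

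*Step 3: relative entropy.* Condition on $\mathcal F_j$ and consider three laws on paths over $[0,\gamma_j]$ that start at $\tau_j$:

- $\mathsf P_j$, the law of the $j$th piece of $Y$;
- $\mathsf G_j$, the law of the same piece with $e_j$ replaced by $0$;
- $\mathsf L_j$, the law of the $j$th piece of $X$.

Let $e_j'$ be a conditionally independent copy of $e_j$. The Cameron–Martin formula gives

$$\mathrm{KL}(\mathsf P_j\|\mathsf G_j)\le\log\int\Big(\frac{d\mathsf P_j}{d\mathsf G_j}\Big)^2d\mathsf G_j=\log\mathbb E\Big[\exp\Big(\frac{\gamma_je_j^Te_j'}{2\varepsilon_j}\Big)\,\Big|\,\mathcal F_j\Big]\le C\frac{\gamma_j^2}{\varepsilon_j^2},$$

because $e_j^Te_j'$ is bounded and has conditional mean zero.

By the Girsanov theorem,

$$\log\frac{d\mathsf G_j}{d\mathsf L_j}(Y)=-\frac1{\sqrt{2\varepsilon_j}}\int_0^{\gamma_j}d_t^T\,dW^j_t+\int_0^{\gamma_j}\frac{2d_t^Te_j+\|d_t\|^2}{4\varepsilon_j}\,dt.$$

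The stochastic integral has conditional mean zero, and $d_t$ and $e_j$ are bounded. Hence

$$\mathrm{KL}(\mathsf P_j\|\mathsf L_j)\le C\frac{\gamma_j^2}{\varepsilon_j^2}+\frac C{\varepsilon_j}\,\mathbb E\Big[\int_0^{\gamma_j}\|d_t\|\,dt\,\Big|\,\mathcal F_j\Big].$$

By the chain rule and the convexity of relative entropy, together with (20),

$$\mathrm{KL}(\mathsf P\|\mathsf L)\le\sum_{j=k}^{2k-1}\mathbb E\,\mathrm{KL}(\mathsf P_j\|\mathsf L_j)\le C\,\frac{\gamma_k+r}{\varepsilon_k^2}\,t_k=o(t_k).\tag{21}$$

Finally, we use the elementary inequality

$$\mathsf P(\mathcal A)\log\frac1{\mathsf L(\mathcal A)}\le\mathrm{KL}(\mathsf P\|\mathsf L)+\log2.$$

By (18) and (21), it gives $\mathsf P(\mathcal A)\to0$ along our subsequence.

If $\mathcal G$ occurs and $\|\tau_j-\bar\tau\|<\rho$ for all $j\ge k$, then $Y\in\mathcal A$, provided $r<\rho$. So the probability that $\|\tau_j-\bar\tau\|<\rho$ for all $j\ge k$ tends to zero along the subsequence. This probability is nondecreasing in $k$, and therefore it is zero for every $k$. □

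*Proof of Theorem 1.1* The set $S$ is countable. By Propositions 5.1 and 5.2, almost surely a bounded sequence $(\tau_k)$ converges to a local minimizer $\bar\tau$ of $Q_v$. If $\bar\tau$ were not strict, other local minimizers would accumulate at $\bar\tau$. This is impossible because $S$ is locally finite. □

**Remark 5.1** The sequence is almost surely bounded if $(e_k)$ is uniformly bounded and

$$p^T\tau\ge c\|\tau\|^2-C,\qquad\|p\|\le C(1+\|\tau\|)\qquad\text{for all }\tau\text{ and }p\in\partial Q(\tau).$$

Indeed, let $\zeta_1=0$ and $\zeta_{k+1}=(1-\gamma_k)\zeta_k+z_k$, with $z_k$ as in Proposition 5.1. Then $\zeta_k$ is sub-Gaussian with variance parameter $O(\varepsilon_k)$, so $\zeta_k\to0$ almost surely. The points $y_k=\tau_k-\zeta_k$ satisfy $y_{k+1}=y_k-\gamma_k(\xi_k-v-\zeta_k)$. Hence, with new constants, $\|y_{k+1}\|^2\le(1-c\gamma_k)\|y_k\|^2+C\gamma_k$ for large $k$, and $(y_k)$ is bounded.

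We conclude with two examples. In both, the schedule is any one satisfying (A1), and $e_k=0$. They use the linear recursion

$$y_1=v,\qquad y_{k+1}=y_k-\gamma_k(y_k-v)+\sqrt{2\gamma_k\varepsilon_k}\,w_k.$$

Each $y_k$ is Gaussian with mean $v$ and covariance $\sigma_k^2I$, where $\sigma_k^2/\varepsilon_k\to1$. In particular, $y_k\to v$ almost surely.

**Lemma 5.1** *Let $Q$ be locally Lipschitz, with $\partial Q(x)=\{x\}$ outside a Borel set $U$. If $\sum_k\mathbb P(y_k\in U)<+\infty$, then the sequence (3) with $e_k=0$ converges to $v$ with positive probability.*

*Proof* By the Borel–Cantelli lemma, there exist $k_0\ge2$ and a set $A$ of positive Lebesgue measure with the following property. Started at time $k_0$ from any point of $A$, the linear recursion avoids $U$ and converges to $v$ with positive probability. The vector $\tau_{k_0}$ has a positive density, so it lies in $A$ with positive probability. Outside $U$, the two recursions coincide. □

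**Example 5.1** The perturbation cannot be omitted. Let $b(n-1)>2$, write $x=(x^1,x')\in\mathbb R\times\mathbb R^{n-1}$, and take $v=0$ and

$$Q(x):=\min\{\tfrac12\|x\|^2,\ \|x'\|-(x^1)^2\}.$$

This function is DC and semialgebraic. Since $Q(t,0)=-t^2$, the origin is not a local minimizer.

Outside the closed set $U=\{x:\|x'\|\le\frac32\|x\|^2\}$, we have $Q(x)=\frac12\|x\|^2$. For large $k$,

$$\mathbb P(y_k\in U)\le\mathbb P(\|y_k\|>\sigma_k\log k)+\mathbb P(\|y_k'\|\le2\sigma_k^2\log^2k)\le k^{-2}+C(\sigma_k\log^2k)^{n-1}.$$

This bound is summable. By Lemma 5.1, $\tau_k\to0$ with positive probability.

**Example 5.2** The Lipschitz condition on the gradients of the pieces in (2) cannot be weakened to a Hölder condition of any order $\kappa\in(0,1)$.

Choose $\nu$ with $1<\nu<2/(1+\kappa)$, and let $n$ be so large that $(\nu-1)n>2/b$. Put $r_j:=2^{-j}$ and $\rho_j:=r_j^\nu$. For a large integer $j_0$, define

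$$Q(x):=\tfrac12\|x\|^2-h(x),\qquad h(x):=\sum_{j\ge j_0}\rho_j^{1+\kappa}\sum_{z\in r_j\mathbb Z^n}\varrho\Big(\frac{x-z}{\rho_j}\Big).$$

The gradient of the $j$th term is bounded by $C\rho_j^\kappa$ and is Lipschitz with modulus $C\rho_j^{\kappa-1}$. As $(\rho_j)$ is geometric, $\nabla h$ is Hölder continuous of order $\kappa$. Both $h$ and $\nabla h$ vanish outside $U=\bigcup_{j\ge j_0}U_j$, where $U_j:=r_j\mathbb Z^n+\rho_jB$.

For large $j_0$, the vectors $v$ satisfying

$$\operatorname{dist}(v,r_j\mathbb Z^n)\ge r_j/j^2\qquad\text{for all }j\ge j_0$$

form a set of positive measure. Each of them satisfies $\operatorname{dist}(v,U_j)\ge r_j/(2j^2)$. Fix such a $v$, and let $z_j$ be a point of $r_j\mathbb Z^n$ nearest to it. For large $j$,

$$Q_v(z_j)-Q_v(v)\le nr_j^2-\varrho(0)\,r_j^{\nu(1+\kappa)}<0.$$

So $v$ is not a local minimizer of $Q_v$.

Let $k_j:=(j^4/r_j)^{2/b}$. For $2\le k\le k_j$, summing the Gaussian density over the lattice gives

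$$\mathbb P(y_k\in U_j)\le C\rho_j^n(r_j^{-1}+\sigma_k^{-1})^n\le Cj^{4n}r_j^{(\nu-1)n}.$$

For $k>k_j$, the distance bound gives $\mathbb P(y_k\in U_j)\le C\exp(-cj^4(k/k_j)^b)$. Therefore

$$\sum_k\mathbb P(y_k\in U)\le C\sum_{j\ge j_0}k_j\big(j^{4n}r_j^{(\nu-1)n}+e^{-cj^4}\big)<+\infty.$$

By Lemma 5.1, the conclusion of Theorem 1.1 fails for a set of perturbations of positive measure.

## References

1. Peng, J.M.: Equivalence of variational inequality problems to unconstrained minimization. Math. Program. **78**, 347–355 (1997)
2. Yamashita, N., Taji, K., Fukushima, M.: Unconstrained optimization reformulations of variational inequality problems. J. Optim. Theory Appl. **92**, 439–456 (1997)
3. Ng, K.F., Tan, L.L.: D-gap functions for nonsmooth variational inequality problems. J. Optim. Theory Appl. **133**, 77–97 (2007)
4. Fukushima, M., Pang, J.S.: Minimizing and stationary sequences of merit functions for complementarity problems and variational inequalities. In: Complementarity and Variational Problems, pp. 91–104. SIAM, Philadelphia (1997)
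5. Hartman, P.: On functions representable as a difference of convex functions. Pac. J. Math. **9**, 707–713 (1959)
6. Pemantle, R.: Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. **18**, 698–712 (1990)
7. Davis, D., Drusvyatskiy, D., Jiang, L.: Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832
8. Bianchi, P., Hachem, W., Schechtman, S.: Stochastic subgradient descent escapes active strict saddles on weakly convex functions. Math. Oper. Res. **49**, 1761–1790 (2024)
9. Davis, D., Drusvyatskiy, D.: Proximal methods avoid active strict saddles of weakly convex functions. Found. Comput. Math. **22**, 561–606 (2022)
10. Pang, J.S., Razaviyayn, M., Alvarado, A.: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. **42**, 95–118 (2017)
11. Feng, Z., Yuan, Y.: A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084 (2026)
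12. Gelfand, S.B., Mitter, S.K.: Recursive stochastic algorithms for global optimization in $\mathbb R^d$. SIAM J. Control Optim. **29**, 999–1018 (1991)
13. Zhang, Y., Liang, P., Charikar, M.: A hitting time analysis of stochastic gradient Langevin dynamics. Proc. Mach. Learn. Res. **65**, 1980–2022 (2017)
14. Bubeck, S., Eldan, R.: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. **44**, 264–276 (2019)
15. Klartag, B.: On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. **16**, 1274–1290 (2006)
16. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
17. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
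18. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
19. Benaïm, M., Hofbauer, J., Sorin, S.: Stochastic approximations and differential inclusions. SIAM J. Control Optim. **44**, 328–348 (2005)
20. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
21. Fu, J.H.G., Pokorný, D., Rataj, J.: Kinematic formulas for sets defined by differences of convex functions. Adv. Math. **311**, 796–832 (2017)
22. Bebendorf, M.: A note on the Poincaré inequality for convex domains. Z. Anal. Anwend. **22**, 751–756 (2003)
23. Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. Diss. Math. **289** (1989)
24. Holley, R., Stroock, D.: Simulated annealing via Sobolev inequalities. Commun. Math. Phys. **115**, 553–569 (1988)
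25. Dalalyan, A.S.: Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. Ser. B **79**, 651–676 (2017)
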